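# The Population Attributable Fraction Determines Its Own Minimax Rate, with Individual-Level and Aggregated Data

Claude

*Autonomous unpublished manuscript*

**Summary.** With an exponential relative risk, the population attributable fraction (PAF) depends on exposure levels that a survey rarely observes. We ask how accurately it can be estimated without a parametric family or a truncation bound, and how many moments a survey must publish to retain that accuracy. We assume that the exposure distribution has an increasing hazard. The minimax error is then governed by the PAF itself. Among populations with PAF at most $p$, it has order $n^{-1/2}$ for $p<1/2$, $n^{-(1-p)}$ for $1/2<p<1$, and $1/\log n$ for $p=1$. One formula gives this error, up to absolute constants, for all $n$ and $p$, and the empirical estimator attains it. Publishing only $k$ sample moments adds an error of $\{p/(2-p)\}^k$, up to polynomial factors in $k$. With no bound on the PAF, the minimax error is asymptotic to $1/\{2\min(\log n,2k)\}$, so $\frac12\log n$ moments are asymptotically necessary and sufficient. We illustrate the results with sugar-sweetened beverage consumption in Mexico.

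## 1. Introduction

The potential impact fraction (PIF) is the proportion of cases that a change in exposure would prevent. The population attributable fraction (PAF) is its value when the exposure is removed. In burden of disease studies, both are computed from an exposure survey and an externally estimated relative risk.

Chan et al. (2022) showed that this calculation is sensitive to the assumed exposure distribution. A lognormal model gives a PAF of 1, and truncating that model makes the answer depend on an arbitrary bound. They proposed an empirical method for individual-level data and an approximate method for data reduced to a mean and a variance. However, a sample is itself truncated at its largest observation, and finitely many moments also leave part of the tail undetermined. This raises two questions. How much accuracy does each kind of data permit? How many published moments are worth the individual records?

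In this paper, we answer both questions for exposures with an increasing hazard. We first find the minimax error with individual-level data. We then analyze a quadrature estimator for aggregated data and prove lower bounds for every function of the first $k$ sample moments. Finally, we extend the individual-level results to the PIF and to estimated relative risks, and revisit the example of Chan et al. (2022).

## 2. Background

### 2.1 Attributable fractions under an increasing hazard

Let $X>0$ be the exposure and $e^{\beta X}$ the relative risk. We take $\beta>0$ as known until Section 3.3. Write
$$Y=\beta X,\qquad W=e^Y,\qquad \mu=\mathbb EW\in(1,\infty],\qquad \theta=\mathrm{PAF}=1-1/\mu .$$

Some restriction on the distribution is necessary. A very small mass at a remote exposure moves $\theta$ close to 1 and hardly changes the law of the sample, as in Bahadur and Savage (1956).

We write $Y\in\mathcal H$ if the cumulative hazard $H(y)=-\log P(Y>y)$ is convex on $[0,\infty)$, with the value $+\infty$ allowed. This is the increasing hazard class (Barlow and Proschan, 1975), and membership does not depend on $\beta$. It contains every log-concave density on $(0,\infty)$, including Gamma and Weibull densities with shape at least 1, normal densities restricted to positive values, and their truncations. It excludes the lognormal but allows $\mu=\infty$.

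For $0<p\le1$, let $\mathcal H_p$ be the subclass with $\theta\le p$, so that $\mathcal H_1=\mathcal H$. Given independent observations $X_1,\dots,X_n$, define
$$R_n(p)=\inf_{\check\theta}\ \sup_{\mathcal H_p}\ \mathbb E|\check\theta-\theta| .$$
Define $R_{n,k}(p)$ in the same way, with $\check\theta$ restricted to measurable functions of the sample moments $a_j=n^{-1}\sum_iX_i^j$, $1\le j\le k$. We set $R_{n,\infty}=R_n$. A published mean and variance correspond to $k=2$.

### 2.2 Limits of existing results

Theorem 1 of Chan et al. (2022) gives asymptotic normality at a fixed distribution. It requires the relative risk to be integrable for every $\beta$, which fails for Gamma exposures. The breakdown of empirical exponential averages under specified tails was studied by Ben Arous et al. (2005) and Rohwer et al. (2015), and Vehtari et al. (2024) diagnose it through a fitted Pareto index.

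For a mean with a bounded $(1+\alpha)$th moment, $0<\alpha\le1$, the minimax rate is $n^{-\alpha/(1+\alpha)}$ (Bubeck et al., 2013; Devroye et al., 2016). Together with the classical comparison of increasing hazard laws with the exponential law, this gives our individual-level upper bound for fixed $p<1$, up to a factor $n^{\varepsilon}$. It gives neither a lower bound within $\mathcal H$ nor a bound that remains useful as $p\to1$.

Extremal distributions with prescribed moments are classical (Karlin and Studden, 1966), and Eskenazis et al. (2018) and Chen et al. (2021) treat shape constraints. Tuan and Hiep (2026) find an exact exponential rate for recovering Gaussian mixtures from moments. These results take population moments as given. A lower bound for sample moments needs a further argument, because their sampling fluctuations can distinguish two populations whose first $k$ moments agree.

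## 3. Methods

### 3.1 Empirical method

The empirical estimator of Chan et al. (2022) is $\hat\theta=1-1/\hat\mu$, where $\hat\mu=n^{-1}\sum_iW_i$. Define
$$s_n(a)=\sum_{i=1}^n i^{-a},\qquad r_n(p)=p\,\frac{\sqrt{s_n(2p)}}{s_n(p)} .$$

**Theorem 1.** *For every $n\ge1$ and $Y\in\mathcal H$, we have $\mathbb E|\hat\theta-\theta|\le 6r_n(\theta)$. For every $n\ge1$ and $0<p\le1$,*
$$r_n(p)/87\le R_n(p)\le 6r_n(p).$$

All proofs are in the Appendix. Table 1 lists the four regimes. The empirical estimator attains the rate in each of them without tuning.

**Table 1.** *Behavior of $r_n(p)$ as $n\to\infty$. Here $\zeta$ is the Riemann zeta function.*

| Bound on the PAF | Asymptotic form of $r_n(p)$ |
|---|---|
| $p<1/2$ | $p(1-p)/\sqrt{(1-2p)n}$ |
| $p=1/2$ | $\frac14\sqrt{(\log n)/n}$ |
| $1/2<p<1$ | $p(1-p)\sqrt{\zeta(2p)}\;n^{-(1-p)}$ |
| $p=1$ | $\pi/(\sqrt6\,\log n)$ |

The PAF controls the rate because, within $\mathcal H$, the relative risk is no more dispersed than a Pareto variable with tail $w^{-1/\theta}$. In particular, $\theta<1/2$ implies the finite variance that a Wald interval needs. For every $\theta\ge1/2$, an exponential exposure gives infinite variance. A conservative confidence set is available in all regimes.

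**Corollary 1.** *For $0<\alpha<1$, the set $\{q\in(0,1]:|q-\hat\theta|\le 6r_n(q)/\alpha\}$ covers $\theta$ with probability at least $1-\alpha$, for every $n$ and every $Y\in\mathcal H$. At each fixed $Y\in\mathcal H$, its diameter is $O_P\{r_n(\theta)\}$.*

### 3.2 Quadrature method

With $k$ sample moments, we use $\tilde\theta_k=1-1/\tilde\mu_k$, where
$$\tilde\mu_k=\sup\Big\{\frac1n\sum_{i=1}^nP(Y_i):\ P\text{ is a polynomial of degree}\le k,\ \ P(y)\le e^y\text{ for }y\ge0\Big\}.$$
This is a function of $a_1,\dots,a_k$, and $1\le\tilde\mu_k\le\hat\mu$. It is the classical Markov–Krein lower bound, computed by Gauss quadrature for odd $k$ and Gauss–Radau quadrature for even $k$ (Karlin and Studden, 1966). For example,
$$\tilde\mu_2=1+\frac{a_1^2}{a_2}\big(e^{\beta a_2/a_1}-1\big).\tag{1}$$
Put $\tilde\theta_\infty=\hat\theta$ and $\rho(p)=p/(2-p)$.

**Theorem 2.** *For all $n,k\ge1$ and $Y\in\mathcal H$,*
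$$\mathbb E|\tilde\theta_k-\theta|\le 6r_n(\theta)+4k\rho(\theta)^k .$$
*For each $p<1$ there is $c_p>0$ such that, for all $n,k\ge1$,*
$$c_p\{r_n(p)+k^{-13}\rho(p)^k\}\le R_{n,k}(p)\le 6r_n(p)+4k\rho(p)^k .$$

Over the whole class, we obtain the exact constant.

**Theorem 3.** *Let $\Lambda=\min(\log n,2k)$, with $k=\infty$ allowed. As $\min(n,k)\to\infty$,*
$$R_{n,k}(1)=\frac{1+o(1)}{2\Lambda},$$
*and $\tilde\theta_k+1/(2\Lambda)$ attains this risk. The maximal risk of $\hat\theta$ over $\mathcal H$ is $\{1+o(1)\}/\log n$, twice the minimax value.*

The shift $1/(2\Lambda)$ protects against populations with PAF near 1. It should not be used when the PAF is known to be moderate.

The upper bounds use the fact that $k$ moments determine the mean relative risk truncated at certain random levels. Such a level can be concentrated near $2k$ on the log relative risk scale. In the hardest populations, a sample of size $n$ reaches $\log n$ on the same scale.

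To compare the two kinds of data, let
$$\kappa(p)=\frac{\min(1/2,\,1-p)}{\log(2/p-1)}\quad(p<1),\qquad \kappa(1)=\frac12 .$$
This function is continuous on $(0,1]$ and never exceeds $1/2$.

**Corollary 2.** *Fix $0<\varepsilon<\kappa(p)$ and let $n\to\infty$.*

*(a) If $k\ge\{\kappa(p)+\varepsilon\}\log n$, then $R_{n,k}(p)/R_n(p)$ stays bounded. For $p=1$ it tends to 1.*

*(b) If $k\le\{\kappa(p)-\varepsilon\}\log n$, then for $p<1$ the ratio grows at least as a positive power of $n$. For $p=1$ its lower limit is at least $1/(1-2\varepsilon)$.*

### 3.3 Other counterfactuals and estimated relative risks

For a measurable counterfactual $g$ with $0\le g(x)\le x$, we have $\mathrm{PIF}=1-\mathbb Ee^{\beta g(X)}/\mu$. Its empirical estimator replaces both expectations by sample averages.

**Theorem 4.** *(a) Fix $p<1$. The empirical PIF has mean absolute error at most $C_pr_n(p)$, uniformly over $\mathcal H_p$ and $g$. If $x-g(x)$ is nondecreasing and not identically zero, the minimax error for this PIF over $\mathcal H_p$ has exact order $r_n(p)$.*

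*(b) Let $\hat\beta\ge0$ be independent of the survey, and let $\hat\theta(\hat\beta)$ be the empirical PAF computed with $\hat\beta$. For every $Y\in\mathcal H$,*
$$\mathbb E|\hat\theta(\hat\beta)-\theta|\le6r_n(\theta)+17\,\theta\,\mathbb E|\hat\beta/\beta-1| .$$

Part (a) covers proportional reductions, fixed reductions and caps. However small the intervention, its rate is set by the PAF.

Suppose that a known proportion $\pi_0<1$ of the population is unexposed. The theorems then apply to the exposed subsample and to the attributable fraction $\theta_+$ among the exposed. The overall PAF is $(1-\pi_0)\theta_+/(1-\pi_0\theta_+)$, a bi-Lipschitz function of $\theta_+$, so its rate is governed by $\theta_+$.

## 4. Illustrative Example

Chan et al. (2022) studied sugar-sweetened beverages and type 2 diabetes using 7,762 respondents to a Mexican national survey. Consumption had mean 1.48 and standard deviation 1.38 servings per day, and about 5% of respondents consumed none. The relative risk was 1.27 per serving, with upper confidence limit 1.38. We use these rounded figures and ignore the survey design.

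Their empirical PAF of 0.345 corresponds to $\theta_+\approx0.357$. Their fitted Gamma and Weibull shapes all exceed 1, which is consistent with an increasing hazard. At this value of $\theta_+$, inequality (A.9) shows that raising the relative risk to 1.38 raises $\theta_+$ to at most about 0.48. Under an increasing hazard, the example therefore lies in the root-$n$ regime without any truncation bound, although the upper confidence limit is close to the threshold.

Formula (1) gives $\tilde\theta_2=0.334$. Their approximate method gave 0.325, but its simplified formula has the standard deviation where the Taylor expansion requires the variance. With the variance, it also gives 0.334.

At $p=0.357$, we have $\rho(p)\approx0.22$ and $\kappa(p)\log n\approx2.9$. As a first-order guide, about three moments of positive consumption should suffice for a survey of this size. One more is needed each time the sample grows by a factor of about 21.

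## 5. Discussion

Under an increasing hazard, the attributable fraction indicates how reliably it can be estimated. Uniform root-$n$ accuracy is possible exactly when the PAF is bounded below one half, that is, when the mean relative risk is bounded below 2. The empirical method remains rate optimal beyond that threshold. It is also uniformly consistent over a class in which the mean relative risk may be infinite.

A short list of moments preserves this accuracy. The list does not depend on $\beta$, so one published table serves every disease with an exponential relative risk in that exposure.

The results have limitations. An increasing hazard cannot be verified beyond the observed range. We assume independent sampling, exposures measured without error, and moments published without rounding. The numerical constants in Theorem 1 and Corollary 1 are conservative. For $p<1$, Theorem 2 identifies the exponential rate in $k$ but leaves its polynomial factor open.

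## Appendix: Proofs and Derivations

### A.1 Preliminary results

Throughout, $T,T_1,T_2,\dots$ are independent standard exponential variables, and $x\wedge y=\min(x,y)$.

Since $\log s_n$ is convex, $r_n(p)/p$ is nondecreasing in $p$. Termwise comparison of the sums gives
$$r_n(q)/q\le n^{q-p}\,r_n(p)/p\qquad(q\ge p).\tag{A.1}$$
Since $e^{-T}$ is uniform, splitting $(0,1)$ into $N$ equal intervals gives, for $a\ge0$,
$$N^{a-1}s_N(a)\le\mathbb Ee^{a(T\wedge\log N)}\le2^aN^{a-1}s_N(a).\tag{A.2}$$

Our lower bounds use the method of two fuzzy hypotheses (Tsybakov, 2009, Chapter 2). Suppose that a target is at most $A$ under one prior and at least $A+\Delta$ under another. If the two marginal laws of the data are at total variation distance $d$, every estimator has maximal mean absolute error at least $\Delta(1-d)/2$. This *testing bound* follows from $(x-A)_++(A+\Delta-x)_+\ge\Delta$.

The first lemma is the classical comparison with the exponential law (Barlow and Proschan, 1975, Chapter 4), written on the relative risk scale.

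**Lemma 1.** *Let $Y\in\mathcal H$ have PAF $\theta$, and put $W^*=e^{\theta T}$. Then $\mathbb E\phi(W)\le\mathbb E\phi(W^*)$ for every convex $\phi$ if $\theta<1$, and for every nonincreasing $\phi$ if $\theta=1$.*

*Proof.* The ratio $H(y)/y$ is nondecreasing. Hence $P(Y>y)-e^{-y/\theta}$ changes sign at most once, from positive to negative. If $\theta<1$, then $W$ and $W^*$ have the same mean, and this single crossing implies the convex order (Karlin and Novikoff, 1963). If $H(y_0)>y_0$ for some $y_0$, then $\mu<\infty$. Thus $\theta=1$ forces $P(Y>y)\ge e^{-y}$ for all $y$. ∎

For $z\ge0$, put $m_\theta(z)=\mathbb E(W^*\wedge e^z)$ and $b_\theta(z)=1/m_\theta(z)-(1-\theta)$. The function $b_\theta$ is decreasing. With $a=z(1-\theta)/\theta$, integration gives
$$1-(1-\theta)m_\theta(z)=\theta e^{-a},\qquad b_\theta(z)\le\min\Big\{\theta e^{-a},\ \frac{\theta}{1+z/\theta}\Big\}.\tag{A.3}$$
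For the last bound, use $b_\theta(z)=\theta(1-\theta)/(e^a-\theta)$ and $e^a\ge1+a$ when $\theta<1$, and $m_1(z)=1+z$ when $\theta=1$. By (A.2) and (A.3),
$$b_\theta(\theta\log n)\le\min\{\theta/s_n(\theta),\ 1/(1+\log n)\},\qquad \theta/s_n(\theta)\le r_n(\theta).\tag{A.4}$$

For $0\le z\le\infty$, let
$$\hat\mu(z)=\frac1n\sum_i(W_i\wedge e^z),\qquad D(z)=\frac1{\hat\mu(z)}-\frac1\mu .$$
Thus $D(\infty)=\theta-\hat\theta$.

**Lemma 2.** *There is a sequence $\omega_n=o(1/\log n)$ such that, for all $Y\in\mathcal H$ and all $z$,*
$$\mathbb E\{D(z)-b_\theta(z\wedge\theta\log n)\}_+\le\min\{2r_n(\theta),\ \omega_n\}.$$

*Proof.* Since $D$ is nonincreasing, we may assume $z\le\theta\log n$. The quantity inside the expectation is convex and nonincreasing in each $W_i$. We apply Lemma 1 to one coordinate at a time. This bounds the expectation by $\mathbb E(1/\bar V-1/m)_+$, where $\bar V$ averages $n$ independent copies of $V=W^*\wedge e^z$ and $m=\mathbb EV$.

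Put $\sigma^2=\mathrm{Var}(V)/n$. We have $\bar V\ge1$ and
$$\frac1{\bar V}-\frac1m=\frac{m-\bar V}{m\bar V}=\frac{m-\bar V}{m^2}+\frac{(m-\bar V)^2}{m^2\bar V}.$$
The expectation is therefore at most $\min\{\sigma/m,\ \sigma/m^2+\sigma^2/m^2\}$.

The derivative of $\mathbb EV^2/m^2$ in $z$ has the sign of $e^zm-\mathbb EV^2\ge0$. So $\sigma/m$ is largest at $z=\theta\log n$. For a bounded Lipschitz function $f$ with $f(0)=0$, integration by parts gives $\mathbb Ef(T)^2=2\mathbb Ef(T)f'(T)$, and hence $\mathbb Ef(T)^2\le4\mathbb Ef'(T)^2$. At $z=\theta\log n$, this yields
$$\mathrm{Var}(V)\le4\theta^2\int_{1/n}^1u^{-2\theta}\,du\le4\theta^2n^{2\theta-1}s_n(2\theta).$$
Together with (A.2), this gives $\sigma/m\le2r_n(\theta)$.

In particular, $\sigma^2/m^2\le4r_n(1)^2=o(1/\log n)$. To bound $\sigma/m^2$, fix $K>1$. Put $\theta_K=1-1/(2K)$ and choose $z_K$ with $m_{\theta_K}(z_K)\ge K$.

- If $\theta\le\theta_K$, then $\sigma/m^2\le2r_n(\theta_K)=o(1/\log n)$.
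- If $z\le z_K$, then $\sigma/m^2\le e^{z_K}/\sqrt n$.
- Otherwise $m\ge K$, so $\sigma/m^2\le2r_n(1)/K$.

Since $K$ is arbitrary, $\sigma/m^2=o(1/\log n)$ uniformly. ∎

**Lemma 3.** *If $p<1$, $Y\in\mathcal H_p$ and $|f(y)|\le e^y$, then*
$$\mathbb E\Big|\frac1n\sum_if(Y_i)-\mathbb Ef(Y)\Big|\le C_pr_n(p).$$

*Proof.* Clip $f$ to $[-t,t]$, where $t=n^p$. The remainder is at most $(W-t)_+$ in absolute value. The square of the clipped part is at most
$$\phi(W)=(W\wedge t)^2+2t(W-t)_+ .$$
Both bounds are increasing convex functions of $W$. Lemma 1 and (A.2) therefore give
$$\mathbb E(W-t)_+\le\frac{p\,n^{p-1}}{1-p},\qquad \mathbb E\phi(W)\le C_pn^{2p-1}s_n(2p).$$
The error is at most $\{\mathbb E\phi(W)/n\}^{1/2}+2\mathbb E(W-t)_+$. The claim follows from $s_n(p)\le n^{1-p}/(1-p)$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

*Upper bound.* Lemma 2 and (A.4) give $\mathbb E(\theta-\hat\theta)_+\le3r_n(\theta)$. Jensen's inequality gives $\mathbb E\hat\theta\le\theta$, so
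$$\mathbb E(\hat\theta-\theta)_+\le\mathbb E(\theta-\hat\theta)_+\le3r_n(\theta).\tag{A.5}$$
Adding the two parts and using the monotonicity of $r_n$ proves the upper bounds.

*Lower bound.* Put
$$N=4n,\quad M=\log N,\quad I=\int_0^Me^{(2p-1)t}\,dt,\quad \nu=I+N^{2p-1},\quad \epsilon=(N\nu)^{-1/2}.$$
Note that $\nu=\mathbb Ee^{2p(T\wedge M)}$. Let $Z$ be independent of $T$, with hazard $\epsilon e^{pt}$ on $[0,M)$ and its remaining mass at $M$. Both $pT$ and $p(T\wedge Z)$ belong to $\mathcal H_p$. By (A.3), their PAFs differ by
$$\Delta=\frac{p\,\mathbb Ee^{-(1-p)Z}}{\mu_1},\qquad \mu_1=\mathbb Ee^{p(T\wedge Z)}\le2N^{p-1}s_N(p).$$

By the Cauchy–Schwarz inequality, the cumulative hazard of $Z$ before $M$ is at most $\epsilon\sqrt{IN}\le1$. Also $\epsilon N^p\le1$. Hence
$$\mathbb Ee^{-(1-p)Z}\ge e^{-1}(\epsilon I+N^{p-1})\ge\epsilon\nu/e\ge e^{-1}N^{p-1}\sqrt{s_N(2p)}.$$
Since $s_N(p)\le4s_n(p)$ and $s_N(2p)\ge s_n(2p)$, we obtain $\Delta\ge r_n(p)/(8e)$.

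Samples of size $n$ from $T$ and $T\wedge M$ are within total variation distance $n/N=1/4$. With $\lambda(t)=1+\epsilon e^{pt}$, the Kullback–Leibler divergence of $T\wedge Z$ from $T\wedge M$ is
$$\int_0^MP(T\wedge Z>t)\,\{\lambda\log\lambda-\lambda+1\}(t)\,dt\le\frac{\epsilon^2I}2\le\frac1{8n}.$$
By Pinsker's inequality, the corresponding samples are also within distance $1/4$. The testing bound gives $R_n(p)\ge\Delta/4\ge r_n(p)/87$. ∎

*Proof of Corollary 1.* Coverage follows from Markov's inequality. Every $q$ in the set satisfies
$$q\le\hat\theta+6r_n(1)/\alpha=\theta+O_P(1/\log n).$$
By (A.1) and monotonicity, the supremum of $r_n(q)$ over the set is $O_P\{r_n(\theta)\}$. The diameter is at most $12/\alpha$ times this supremum. ∎

### A.3 Random truncation and the upper bound in Theorem 2

We use the following properties of the Laguerre polynomials $L_j$ (Szegő, 1975, Sections 5.1 and 7.21). They are orthonormal for $e^{-x}dx$ on $[0,\infty)$, and
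$$|L_j(x)|\le e^{x/2},\qquad L_j'=-\sum_{i<j}L_i,\qquad \sum_{j\ge0}w^jL_j(x)=\frac{e^{-xw/(1-w)}}{1-w}\quad(|w|<1).$$
The generating function implies
$$L_j(\lambda x)=\sum_{i=0}^j\binom ji\lambda^i(1-\lambda)^{j-i}L_i(x).\tag{A.6}$$
For $\lambda\ge1$, the absolute values of these coefficients sum to $(2\lambda-1)^j$.

Let $Z\ge0$ be independent of the data, with density equal to $e^{-z}$ times a polynomial of degree at most $k-1$. Then
$$\mathbb E_Ze^{y\wedge Z}=1+\int_0^ye^zP(Z>z)\,dz$$
is a polynomial in $y\ge0$ of degree at most $k$, and it is at most $e^y$. Thus $\tilde\mu_k\ge\mathbb E_Z\hat\mu(Z)$. By Jensen's inequality,
$$\theta-\hat\theta\le\theta-\tilde\theta_k\le\mathbb E_ZD(Z).\tag{A.7}$$
Lemma 2, (A.4) and (A.5) now give
$$\mathbb E|\tilde\theta_k-\theta|\le6r_n(\theta)+\mathbb Eb_\theta(Z).$$

The law of $Z$ may depend on $\theta$, because it enters only the analysis. Take $j=\lfloor(k-1)/2\rfloor$ and the density proportional to $L_j(z/\theta)^2e^{-z}$. By (A.6), orthonormality and the Cauchy–Schwarz inequality, its normalizing integral is at least $\rho(\theta)^{-2j}/(j+1)$. By (A.3),
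$$\mathbb Eb_\theta(Z)\le\theta(j+1)\rho(\theta)^{2j}\int_0^\infty L_j(z/\theta)^2e^{-z/\theta}\,dz=\theta^2(j+1)\rho(\theta)^{2j}.$$
This is at most $4k\rho(\theta)^k$, since $\theta\le2\rho(\theta)$ and $2j+2\ge k$. ∎

### A.4 Populations that sample moments cannot distinguish

We randomize the first $k$ population moments by an amount that hides their sampling fluctuations and keeps the hazard increasing. Put
$$K_j(t)=L_j(2t),\qquad \Phi_j(t)=\int_0^tK_j(s)\,ds,\qquad v_j(t)=2e^{-t}K_j(t).$$
Then $\mathbb EK_l(T)v_j(T)=\mathbf 1\{l=j\}$. The functions $1,\Phi_0,\dots,\Phi_{k-1}$ span the polynomials of degree at most $k$. Taking $\lambda=1/(1-a)$ in (A.6) gives, for $0\le a<1$,
$$\max\{|K_j(t)|,\ (1-a)|\Phi_j(t)|\}\le\Big(\frac{1+a}{1-a}\Big)^je^{(1-a)t}.\tag{A.8}$$
Use $a=1/k$ and the identity $v_j'=-v_j-2\sum_{i<j}v_i$. For $j\le k$ and $k\ge2$, we get
$$|v_j^{(r)}(t)|\le18(2k+1)^re^{-t/k},\qquad r=0,1,2.$$

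Let $\gamma=k^{-6}$ and $h=k^{-12}$. For $\xi=(\xi_0,\dots,\xi_k)\in[-h,h]^{k+1}$, define
$$Q_\xi(t)=t+\gamma(2-e^{-t/k})+\sum_{j=0}^k\xi_jv_j(t).$$
The last sum and its first two derivatives are $O(k^{-9})e^{-t/k}$. The middle term has second derivative $-k^{-8}e^{-t/k}$. For large $k$, the function $Q_\xi$ is therefore increasing and concave, with
$$t<Q_\xi(t)\le t+3\gamma .$$
Its inverse is convex, so $Q_\xi(T)$ and $Q_\xi(T\wedge M)$ belong to $\mathcal H$ for every $M>0$. Since $|K_l'(t)|\le2le^t$, we also have, for all $l\ge0$ and $j\le k$,
$$|K_l\{Q_\xi(t)\}-K_l(t)|\,|v_j(t)|\le C\gamma l\,e^{(1-1/k)t},\qquad \mathbb Ee^{(1-1/k)T}=k.\tag{$*$}$$

**Lemma 4.** *Fix $\delta>0$. Let $M=(2+\delta)k$ and $n\ge e^{(2+2\delta)k}$. Take either $T_i'=T_i$ for all $i$, or $T_i'=T_i\wedge M$ for all $i$. Fix $\xi_k\in\{0,h\}$, and let $\xi'=(\xi_0,\dots,\xi_{k-1})$ be uniform on $B=[-h,h]^k$, independently of the $T_i$. Define*
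$$\Psi=\Big(\frac1n\sum_i\Phi_l\{Q_\xi(T_i')\}\Big)_{l<k},\qquad \mathbf c=\big(\mathbb E\Phi_l\{Q_0(T)\}\big)_{l<k}.$$
*As $k\to\infty$, the total variation distance between the law of $\Psi$ and the uniform law on $\mathbf c+B$ tends to zero, uniformly in $n$.*

*Proof.* Choose $a\in(0,1)$ so small that
$$q=\frac{1+a}{1-a}\,e^{-a(2+\delta)}<1 .$$
Let $f$ be any of the functions $\Phi_l\circ Q_0$ or $K_lv_j$, with $l<k$ and $j\le k$. By (A.8),
$$|f(t)|\le Ce^t\min\{1,\ q^ke^{-a(t-M)}\}.$$
We use the variance on $\{T\le M\}$ and the first absolute moment on $\{T>M\}$. This gives
$$\mathbb E\Big|\frac1n\sum_if(T_i')-\mathbb Ef(T)\Big|\le C\sqrt{e^M/n}+Cq^k,$$
which is exponentially small in $k$.

Now $\partial\Psi_l/\partial\xi_j=n^{-1}\sum_iK_l\{Q_\xi(T_i')\}v_j(T_i')$. The last display and $(*)$ give
$$\mathbb E\sup_\xi\max_{l<k}\sum_{j\le k}\Big|\frac{\partial\Psi_l}{\partial\xi_j}-\mathbf 1\{l=j\}\Big|=O(\gamma k^3)=O(k^{-3}).$$
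At $\xi=0$, the expectation of $\|\Psi-\mathbf c\|_\infty$ is exponentially small.

Put $\tau=k^{-2}$. With probability $1-O(1/k)$ over the $T_i$, the map $\xi\mapsto\Psi-\mathbf c-\xi'$ is $\tau$-Lipschitz in the maximum norm and has norm at most $\tau h$ at zero. Its norm is then at most $2\tau h$ on the whole cube.

Condition on such $T_i$, and regard $\Psi$ as a function of $\xi'$. For $x\in(1-2\tau)B$, the map
$$\xi'\mapsto x-\{\Psi(\xi')-\mathbf c-\xi'\}$$
is a contraction of $B$ into itself. Its fixed point satisfies $\Psi(\xi')=\mathbf c+x$. So $\Psi(B)$ contains $\mathbf c+(1-2\tau)B$.

The map $\Psi$ is $(1+\tau)$-Lipschitz, so it increases volume by a factor of at most $(1+\tau)^k$. Consequently, on $\mathbf c+(1-2\tau)B$, the conditional law of $\Psi$ dominates $(1+\tau)^{-k}$ times the uniform law on $\mathbf c+B$. The two laws share mass at least $\{(1-2\tau)/(1+\tau)\}^k$, which tends to 1. ∎

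### A.5 The lower bound in Theorem 2

Write $\rho=\rho(p)$. By Theorem 1, it suffices to prove $R_{n,k}(p)\ge c_pk^{-13}\rho^k$. Since $R_{n,k}$ is nonincreasing in $k$, we may assume that $k$ is large.

We have $\log(1/\rho)>2(1-p)$, so we can choose $\delta>0$ with $(2+2\delta)(1-p)\le\log(1/\rho)$. If $n<e^{(2+2\delta)k}$, then
$$r_n(p)\ge p(1-p)n^{p-1}\ge p(1-p)\rho^k,$$
and Theorem 1 gives the claim.

Otherwise, put $p'=p-1/k$, $\rho'=\rho(p')$ and $Y=p'Q_\xi(T)$. For large $k$, we have $\mu\le e^{3\gamma}/(1-p')\le1/(1-p)$, so $Y\in\mathcal H_p$. Integrating the generating function at $w=-\rho'$ gives
$$e^{p'x}=1+2\rho'\sum_{l\ge0}(-\rho')^l\Phi_l(x).$$
Let $P(x)$ consist of the constant and the terms with $l<k$. By (A.8) with $a=1-p'$,
$$|P(x)|\le(1+2k)e^{p'x}.$$

Consider the target $G(\xi)=\mu-\mathbb EP\{Q_\xi(T)\}$. The bound $|K_l\{Q_\xi(t)\}v_j(t)|\le Ce^{(1-1/k)t}$ justifies termwise differentiation. By $(*)$,
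$$\frac{\partial G}{\partial\xi_j}=2\rho'\sum_{l\ge k}(-\rho')^l\,\mathbb E\big[K_l\{Q_\xi(T)\}v_j(T)\big]=2\rho'(-\rho')^k\big[\mathbf 1\{j=k\}+O(\gamma k^2)\big],$$
where the constant depends only on $p$. Hence
$$G(\xi)-G(0)=2\rho'(-\rho')^k\{\xi_k+O(hk^{-3})\}.$$
For large $k$, the priors of Lemma 4 with $\xi_k=0$ and $\xi_k=h$ separate $G$ by at least $h(\rho')^{k+1}$. By that lemma and the testing bound, every estimator of $G$ from $k$ sample moments has maximal error at least $h(\rho')^{k+1}/4$.

Now let $\check\theta$ be a function of these moments with maximal risk $R$ over $\mathcal H_p$. We may assume $0\le\check\theta\le p$. Then
$$\frac1{1-\check\theta}-\frac1n\sum_iP(Y_i/p')$$
is a function of the same moments. By Lemma 3, it estimates $G$ with error at most
$$R/(1-p)^2+(1+2k)C_pr_n(p)\le C_p'kR,$$
where we used $R\ge r_n(p)/87$. Since $(\rho'/\rho)^k$ is bounded away from zero, $R\ge c_pk^{-13}\rho^k$. ∎

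### A.6 Proofs of Theorem 3 and Corollary 2

*Lower bound.* Let $M=\log(n\log n)$. The PAFs of $Y=T$ and $Y=T\wedge M$ differ by $1/(1+M)$, and their samples are within total variation distance $1/\log n$. Hence
$$R_{n,k}(1)\ge R_n(1)\ge\frac{1-o(1)}{2\log n}.$$
Fix $\delta>0$. If $\log n\le(2+2\delta)k$, this is at least $\{1-o(1)\}/\{2(1+\delta)\Lambda\}$.

Otherwise $\Lambda=2k$, and Lemma 4 applies with $M=(2+\delta)k$ and $\xi_k=0$. Every $Q_\xi(T)$ has PAF 1. Every $Q_\xi(T\wedge M)$ has mean relative risk at most $e^{3\gamma}(1+M)$. The testing bound gives
$$R_{n,k}(1)\ge\frac{1-o(1)}{2(2+\delta)k}.$$
Letting $\delta\downarrow0$ proves the lower bound.

*Upper bound.* For any real $d$,
$$\Big|d-\frac1{2\Lambda}\Big|=\frac1{2\Lambda}+\Big(d-\frac1\Lambda\Big)_++(-d)_+ .$$
Take $d=\theta-\tilde\theta_k$. We show that the last two terms have expectation $o(1/\Lambda)$, uniformly over $\mathcal H$.

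*The term $(d-1/\Lambda)_+$.* Let $j=\lfloor k/2\rfloor$, let $x$ be the largest zero of $L_j$, and put $S(z)=L_j(z)/(z-x)$. It is known that $x\sim4j$ and that the Gauss–Laguerre weight at $x$ is $1/\{xL_j'(x)^2\}$ (Szegő, 1975, Sections 6.32 and 15.3). The quadrature formula and orthonormality give
$$\int_0^\infty S^2e^{-z}dz=\frac1x,\qquad\int_0^\infty(z-x)S^2e^{-z}dz=0,\qquad\int_0^\infty(z-x)^2S^2e^{-z}dz=1 .$$
So $x(1+z)S(z)^2e^{-z}/(1+x)$ is an admissible density for $Z$ in (A.7). By the Cauchy–Schwarz inequality,
$$\mathbb E\Big|\frac1{1+Z}-\frac1{1+x}\Big|\le\frac{\sqrt x}{(1+x)^2}=o(1/k).$$
For $k=\infty$, take $Z=\infty$. In either case, (A.3) and (A.4) give
$$\mathbb Eb_\theta(Z\wedge\theta\log n)\le\mathbb E\max\Big\{\frac1{1+Z},\frac1{1+\log n}\Big\}=\frac{1+o(1)}\Lambda .$$
By (A.7) and Lemma 2, $\mathbb E(d-1/\Lambda)_+\le o(1/\Lambda)+\omega_n=o(1/\Lambda)$.

*The term $(-d)_+$.* This is at most $(\hat\theta-\theta)_+$. Fix $0<\eta<1$, take $n$ large, and consider three cases.

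1. If $\mu\ge\eta^{-1}\log n$, then $\hat\theta-\theta\le1/\mu\le\eta/\log n$.

2. If $\mu\le\eta\log n$, then $\theta\le p_n=1-1/(\eta\log n)$. We have $s_n(2p_n)\le4$ and
$$s_n(p_n)\ge\eta(e^{1/\eta}-1)\log n\ge(\log n)/(2\eta).$$
By (A.5), $\mathbb E(\hat\theta-\theta)_+\le12\eta/\log n$.

3. Otherwise, put $y=\log(n\sqrt{\log n})$ and $u=e^yP(Y>y)$. Convexity of $H$ gives $e^tP(Y>t)\ge u^{t/y}$ for $0<t\le y$. Hence $\mu\ge\int_0^yu^{t/y}dt\ge y\sqrt u$, so $u\le\eta^{-2}$. It follows that
$$P\{\hat\mu\ne\hat\mu(y)\}\le\eta^{-2}(\log n)^{-1/2}.$$
The variable $\hat\mu(y)$ has mean at most $\mu$ and variance at most $\mu\sqrt{\log n}$. Since $\hat\theta-\theta\le\min\{1/\mu,(\hat\mu-\mu)/\mu^2\}$,
$$\mathbb E(\hat\theta-\theta)_+\le\frac{1}{\eta^2\mu\sqrt{\log n}}+\frac{(\log n)^{1/4}}{\mu^{3/2}}=O\{(\log n)^{-5/4}\},$$
with a constant depending only on $\eta$.

Letting $\eta\downarrow0$ gives $\sup_{\mathcal H}\mathbb E(\hat\theta-\theta)_+=o(1/\log n)$. This proves the upper bound.

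*The unshifted estimator.* The same estimates give $\sup_{\mathcal H}\mathbb E|\hat\theta-\theta|\le\{1+o(1)\}/\log n$. For the reverse inequality, take $Y=T$, $M=\log(n\log n)$ and $A=\{\max_iY_i\le M\}$. The Cauchy–Schwarz inequality gives
$$\mathbb E(1/\hat\mu)\ge\frac{P(A)^2}{\mathbb E\hat\mu(M)}=\frac{1-o(1)}{\log n}.\qquad∎$$

*Proof of Corollary 2.* For $p<1$, Table 1 gives $r_n(p)=n^{-\min(1/2,1-p)+o(1)}$. Compare this with $\rho(p)^k$ in Theorem 2 at $k=\{\kappa(p)\pm\varepsilon\}\log n+O(1)$. For $p=1$, use Theorem 3 at the same values of $k$. Monotonicity in $k$ covers the remaining values. ∎

### A.7 Proof of Theorem 4

*(a)* Put $\psi(y)=\exp\{\beta g(y/\beta)-y\}\in(0,1]$ and $A=1-\mathrm{PIF}$. The error of the empirical PIF has absolute value
$$\frac1{\hat\mu}\Big|\frac1n\sum_i\{\psi(Y_i)-A\}W_i\Big| .$$
The summands are centered and bounded by $W_i$ in absolute value, and $\hat\mu\ge1$. Lemma 3 gives the upper bound.

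Under the additional assumption, $\psi$ is nonincreasing and nonconstant on $(0,\infty)$.

Suppose first that $p<1/2$. For $Y=qT$, we have $A=\int_0^\infty\psi(y)\lambda e^{-\lambda y}dy$ with $\lambda=1/q-1$. Its derivative in $\lambda$ is $-\mathrm{Cov}\{\psi(T/\lambda),T/\lambda\}>0$. The choices $q=p$ and $q=p\{1-1/(2\sqrt n)\}$ therefore separate $A$ by a multiple of $n^{-1/2}$. By Pinsker's inequality, their samples are within total variation distance $1/2$. The testing bound applies.

Suppose next that $p\ge1/2$. Use the pair $pT$ and $p(T\wedge Z)$ from Section A.2, with values $A_0$ and $A_1$. Put $f(t)=e^{pt}\{A_0-\psi(pt)\}$. The memoryless property gives
$$\mu_1(A_1-A_0)=\mathbb Ef(T)-\mathbb Ef(T\wedge Z)=\mathbb E\{e^{-(1-p)Z}J(Z)\},$$
where $J(z)=e^{-pz}\{\mathbb Ef(z+T)-f(z)\}$. The function $J$ is bounded, and
$$\lim_{z\to\infty}J(z)=\frac{p\{A_0-\psi(\infty)\}}{1-p}>0 .$$
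For fixed $z_0$, we have $P(Z\le z_0)=O(\epsilon)$. In contrast, $\mathbb Ee^{-(1-p)Z}\ge\epsilon\nu/e$, and $\nu\to\infty$ because $p\ge1/2$. Hence $A_1-A_0$ is at least a constant multiple of $\Delta$ for large $n$. The testing bound again applies.

*(b)* Let $\theta(s)$ be the PAF when $\beta$ is replaced by $s\beta$. It is nondecreasing in $s$. Apply Lemma 1 to $-w^s$ for $s\le1$, and to $w^s$ for $s\ge1$ and $s\theta<1$. This gives $\theta(s)\ge s\theta$ in the first case and $\theta(s)\le s\theta$ in the second. The latter inequality is trivial when $s\theta\ge1$. Thus
$$|\theta(s)-\theta|\le\theta\,|s-1| .\tag{A.9}$$

By (A.1) and the monotonicity of $r_n(p)/p$,
$$0\le r_n'(p)\le r_n(1)(1+\log n)\le2\pi/\sqrt6<2.6 .$$
Condition on $s=\hat\beta/\beta$. For $s>0$, Theorem 1 and (A.9) bound the mean absolute error by
$$6r_n\{\theta(s)\}+\theta|s-1|\le6r_n(\theta)+17\,\theta\,|s-1| .$$
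For $s=0$ the error equals $\theta$, so the same bound holds. Taking expectations completes the proof. ∎
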